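\documentclass[journal]{IEEEtran}

\usepackage{bm}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{problem}{\textbf{Problem}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{theorem}{\rm\textbf{Theorem}}
\newtheorem{corollary}{\rm\textbf{Corollary}}
\newtheorem{remark}{\rm\textbf{Remark}}
\newcommand{\ub}{\bar{\bm u}}

\begin{document}

\title{A Short Proof of Sufficient Conditions for Feasibility of
Continuous-Time Control Barrier Function Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quadratic program (QP) that enforces safety through a Control Barrier
Function (CBF) may lose feasibility when the control is bounded. Xiao, Belta
and Cassandras showed that one more constraint, built from a so-called
candidate function, prevents this in continuous time. Their conditions are
that the QP is initially feasible, that the zero control is admissible, and
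that the candidate function starts nonnegative, has nonnegative drift, and
depends on the control in the same direction as the safety constraint. We give
a short, self-contained proof of this theorem for every relative degree. A
single differential inequality shows that one explicit vertex of the control
box always satisfies all the constraints. No forward invariance theorem and no
geometric lemma is needed. We illustrate the conditions on adaptive cruise
control.
\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

Controllers for safety-critical systems have to respect state constraints with
limited actuation. For systems that are affine in the control, a Control
Barrier Function (CBF) turns a state constraint into a linear inequality on
the control \cite{Ames2014}, and a High Order CBF (HOCBF) does so for
constraints of any relative degree \cite{Xiao2019}. With a quadratic cost and
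a relaxed Control Lyapunov Function (CLF), the control is then obtained from a
quadratic program (QP) at each state. The resulting trajectory may, however,
arrive at a state where no admissible control satisfies the inequality.

Xiao, Belta and Cassandras \cite{XBC} gave conditions under which one
additional constraint excludes this event. Their main result is
\cite[Thm.~3]{XBC} for relative degree one and \cite[Thm.~5]{XBC} in general.
Its proof has three ingredients. A geometric lemma compares the control box
with a slab that contains it. The invariance theorem of \cite{Xiao2019} is
applied twice, the first conclusion feeding the second application. Finally,
an argument about nested half-spaces passes from pairwise to joint
compatibility of the constraints.

The method was adapted to traffic merging in \cite{Xu2022}, again by repeated
use of invariance and pairwise compatibility. Other feasibility constraints
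were designed in \cite{Liu2023}, with an auxiliary dynamic variable, and in
\cite{Zhang2024}, with a parameter updated by a second QP. For the theorem of
\cite{XBC} itself, we know of no earlier proof simpler than the original.

In this paper, we prove that theorem without any of the three ingredients. The
setting is that of the original proof: there is one safety constraint, the
constraints are imposed in continuous time, the QP is initially feasible, and
the state stays in the region where the conditions hold. We add up the squares
of two constraint violations and check that the sum $W$ satisfies
$\dot W\le 3\lambda W$ for a continuous function $\lambda$. Thus $W$ stays at
zero, and a feasible control can then be written down. The argument does not
presuppose that the applied control comes from a feasible QP. Hence, when the
control coefficients have fixed signs, it also shows how to continue a
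feasible trajectory.

The devices that we combine are known. The control that maximizes the HOCBF
expression serves as a common feasible point in \cite[Thm.~2]{Liu2023}, for a
different added constraint, and gives the pointwise feasibility test in
\cite[Prop.~1]{Autenrieb2026}. The negative part of a barrier function is used
as a Lyapunov function in \cite[Sec.~2.2]{Xu2015}. Squaring a negative part
and applying an integrating factor is the classical positivity argument
associated with Stampacchia and Gronwall. Keeping a fallback control in
reserve is the idea behind backup CBFs \cite{Chen2021}. Our contribution is
the reduction of the theorem of \cite{XBC} to one such estimate.

Notation is fixed in Sec.~\ref{sec:pre}, and the feasibility question is posed
in Sec.~\ref{sec:prob}. The theorem and its proof are in Sec.~\ref{sec:fc}.
Sec.~\ref{sec:case} tests the standing assumptions on an example, and
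Sec.~\ref{sec:conclusion} closes the paper.

\section{PRELIMINARIES}
\label{sec:pre}

\begin{definition}
(\textit{Class $\mathcal K$ function}) A function $\alpha$ of a nonnegative
argument is of class $\mathcal K$ if it is continuous, increases strictly, and
vanishes at $0$.
\end{definition}

Where negative arguments occur, $\alpha$ is understood to be extended with
nonpositive values, as linear and extended class $\mathcal K$ functions are.
Write $y^-:=\max\{0,-y\}$. The only property of $\alpha$ that we use is
\begin{equation}\label{eqn:sign}
y^-\,\alpha(y)\le 0 .
\end{equation}
Note also that $y\ge -y^-$, and that $y\mapsto (y^-)^2$ is $C^1$ with
derivative $-2y^-$.

We study the system
\begin{equation}\label{eqn:affine}
\dot{\bm x}=f(\bm x)+g(\bm x)\bm u,\qquad \bm x\in X\subset\mathbb R^n,
\end{equation}
with $f$ and $g$ locally Lipschitz. The admissible controls form the box
\begin{equation}\label{eqn:box}
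U:=\{\bm u\in\mathbb R^q:\bm u_{\min}\le\bm u\le\bm u_{\max}\}.
\end{equation}

\begin{definition}
(\textit{Trajectory}) A trajectory on $[0,T]$ consists of an integrable
control $\bm u:[0,T]\to\mathbb R^q$ and an absolutely continuous
$\bm x:[0,T]\to X$ that satisfy (\ref{eqn:affine}) almost everywhere (a.e.).
\end{definition}

Functions of the state are called $C^1$ if they are so on a neighborhood of
$X$. Such a function $F$ is absolutely continuous along any trajectory, with
$\dot F=L_fF+L_gF\,\bm u$ a.e., where $L_f$ and $L_g$ denote Lie derivatives.

\begin{definition}
(\textit{HOCBF constraint} \cite{Xiao2019}) Let $b(\bm x)\ge0$ be a safety
requirement of relative degree $m\ge1$, so that $\bm u$ first appears in the
$m$-th time derivative of $b$. Assuming enough smoothness, put $\psi_0:=b$ and
$\psi_i:=\dot\psi_{i-1}+\alpha_i(\psi_{i-1})$ for $i=1,\dots,m$, with
$\alpha_i$ of class $\mathcal K$. Then $\psi_m$ has the form
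\begin{equation}\label{eqn:h}
h(\bm x,\bm u)=c(\bm x)+a(\bm x)\bm u,\qquad a:=L_gL_f^{m-1}b .
\end{equation}
The HOCBF constraint requires $\bm u$ to lie in
\[
K(\bm x):=\{\bm u\in\mathbb R^q:h(\bm x,\bm u)\ge0\}.
\]
\end{definition}

For $m=1$ this is the usual CBF constraint
$L_fb+L_gb\,\bm u+\alpha_1(b)\ge0$. We use nothing about $h$ except the form
(\ref{eqn:h}), so all relative degrees are treated together.

\section{PROBLEM FORMULATION AND APPROACH}
\label{sec:prob}

Given a CLF $V$ and constants $p,\epsilon>0$, the QP at the state $\bm x$ is
\begin{equation}\label{eqn:qp}
\begin{aligned}
\min_{\bm u,\delta}\quad&\|\bm u\|^2+p\delta^2\\
\text{s.t.}\quad&\bm u\in K(\bm x)\cap U,\\
&L_fV(\bm x)+L_gV(\bm x)\bm u+\epsilon V(\bm x)\le\delta .
\end{aligned}
\end{equation}
The \emph{augmented QP} of \cite{XBC} also requires $\bm u$ to lie in
\begin{equation}\label{eqn:Us}
\begin{aligned}
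U_s(\bm x):=\{\bm u\in\mathbb R^q:\ &L_f\varphi(\bm x)+L_g\varphi(\bm x)\bm u\\
&+\alpha_u(\varphi(\bm x))\ge0\},
\end{aligned}
\end{equation}
where $\alpha_u$ is of class $\mathcal K$ and $\varphi$ is described in
Sec.~\ref{sec:fc}. The CLF constraint can always be met by taking $\delta$
large. The augmented QP is therefore feasible exactly when
$K(\bm x)\cap U_s(\bm x)\cap U\neq\emptyset$, and then (\ref{eqn:qp}) is
feasible as well.

\begin{problem}
Show that, under the conditions of \cite{XBC}, this intersection is nonempty
at every time along the controlled trajectory.
\end{problem}

\textbf{Approach:} We test one control only. For each $\bm x\in X$, fix a
vertex
\begin{equation}\label{eqn:ubar}
\ub(\bm x)\in\arg\max_{\bm u\in U}a(\bm x)\bm u .
\end{equation}
If no component of $a$ changes sign on $X$, we take $\ub$ constant. The
theorems of \cite{XBC} are stated in this case, normalized so that
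$a\le\bm 0$ and $\ub=\bm u_{\min}$.

\section{FEASIBILITY CONSTRAINT}
\label{sec:fc}

\subsection{Example: Adaptive Cruise Control}

In the adaptive cruise control model of \cite{Ames2014,XBC}, a vehicle of mass
$M$ and speed $v$ follows a leader of constant speed $v_p$. Let $d$ be the gap
in excess of the required distance, and let $w:=v_p-v$. Then
\begin{equation}\label{eqn:acc}
\dot d=w,\qquad \dot w=\frac{F_r(v)-u}{M},
\end{equation}
where the resistance $F_r$ is nonnegative on the operating region $X$. The
driving force obeys $-c_dMg_0\le u\le c_aMg_0$, where $c_a,c_d>0$ and $g_0$ is
the gravitational acceleration. For $b=d$ and linear $\alpha_1,\alpha_2$ with
slopes $p_1,p_2>0$,
\begin{equation}\label{eqn:acch}
h=\frac{F_r(v)-u}{M}+(p_1+p_2)w+p_1p_2d .
\end{equation}
Here $\bar u=-c_dMg_0$ is full braking, and (\ref{eqn:qp}) is infeasible
precisely when full braking leaves $h$ negative.

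\subsection{Safety Constraints of Any Relative Degree}

\begin{definition}\label{def:bF}
(\textit{Feasibility margin}) A feasibility margin is a $C^1$ function $b_F$
such that
\begin{equation}\label{eqn:bF}
b_F(\bm x)\le h(\bm x,\ub(\bm x)),\qquad\forall\bm x\in X .
\end{equation}
\end{definition}

The choice made in \cite{XBC} is $b_F(\bm x)=h(\bm x,\bm u_{\min})$ with
$a\le\bm 0$. Equality then holds in (\ref{eqn:bF}), and $b_F(\bm x)\ge0$ says
exactly that (\ref{eqn:qp}) is feasible at $\bm x$.

\begin{definition}\label{def:cand}
(\textit{Candidate function} \cite{XBC}) A $C^1$ function $\varphi(\bm x)$ is
a candidate function for $b_F$ if, for some class $\mathcal K$ function
$\alpha_f$ and some continuous $\lambda:X\to(0,\infty)$,
\begin{equation}\label{eqn:cand}
L_fb_F+L_gb_F\,\bm u+\alpha_f(b_F)=\lambda\,\big(h(\bm x,\bm u)+\varphi\big)
\end{equation}
for all $\bm x\in X$ and $\bm u\in\mathbb R^q$.
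\end{definition}

In words, the CBF constraint for $b_F$ can be rewritten as $h+\varphi\ge0$.
The factor $\lambda$ accounts for rescaling this inequality. It equals $1$ in
the general formula for $\varphi$ in \cite{XBC}, and $p_1+p_2$ in the example
given there.

\begin{theorem}\label{thm:main}
Let $\bm 0\in U$. Let $\varphi$ be a candidate function for a feasibility
margin $b_F$, and suppose that, for some $\gamma>0$,
\begin{equation}\label{eqn:cond}
L_f\varphi(\bm x)\ge0,\quad L_g\varphi(\bm x)=\gamma a(\bm x),
\quad\forall\bm x\in X .
\end{equation}
Consider a trajectory on $[0,T]$ with $\varphi(\bm x(0))\ge0$ and
$b_F(\bm x(0))\ge0$ such that, for a.e.\ $t$,
\begin{equation}\label{eqn:rule}
\bm u(t)\in K(\bm x(t))\cap U_s(\bm x(t))\ \text{ or }\
\bm u(t)=\ub(\bm x(t)).
\end{equation}
Then, for every $t\in[0,T]$,
\[
\ub(\bm x(t))\in K(\bm x(t))\cap U_s(\bm x(t))\cap U .
\]
In particular, both (\ref{eqn:qp}) and the augmented QP are feasible at
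$\bm x(t)$.
\end{theorem}

\textbf{Proof:} As $\bm 0\in U$, we have $a\ub\ge0$. Hence (\ref{eqn:cond})
and (\ref{eqn:bF}) give
\begin{equation}\label{eqn:witness}
L_f\varphi+L_g\varphi\,\ub\ge0,\qquad h(\bm x,\ub)\ge b_F .
\end{equation}
Put $r:=\varphi^-$, $s:=b_F^-$ and $W:=r^2+s^2$. By (\ref{eqn:witness}),
$\ub\in K\cap U_s\cap U$ wherever $W=0$, so it suffices to show that $W$
vanishes along the trajectory.

Both alternatives in (\ref{eqn:rule}) yield $r\dot\varphi\ge0$ and $h\ge-s$.
For the first, $r\dot\varphi\ge-r\alpha_u(\varphi)\ge0$ by (\ref{eqn:sign}),
and $h\ge0$. For the second, use (\ref{eqn:witness}). Since
$s\,\alpha_f(b_F)\le0$ and $\varphi\ge-r$, the identity (\ref{eqn:cand}) now
gives, a.e.,
\begin{equation}\label{eqn:key}
\begin{aligned}
\dot W=-2r\dot\varphi-2s\dot b_F&\le-2\lambda s\,(h+\varphi)\\
&\le2\lambda s\,(s+r)\le3\lambda W .
\end{aligned}
\end{equation}
Thus $W\exp(-3\int_0^t\lambda)$ is nonincreasing. It is nonnegative and
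vanishes at $t=0$, so $W\equiv0$. \hfill$\blacksquare$

\begin{remark}\label{rem:source}
Theorems~3 and~5 of \cite{XBC} are the case of Thm.~\ref{thm:main} in which
$a\le\bm 0$, $b_F=h(\cdot,\bm u_{\min})$, and the first alternative in
(\ref{eqn:rule}) holds at all times. Two standing assumptions of \cite{XBC}
are used in the proofs of those theorems without being repeated in their
statements: initial feasibility, $b_F(\bm x(0))\ge0$, and the requirement that
the controller satisfy the HOCBF constraint. Sec.~\ref{sec:case} shows that
neither can be omitted.
\end{remark}

\begin{remark}
The proof makes no use of the signs of the components of $a$. When they vary,
\cite{XBC} forms $b_F$ from symmetrized control bounds. This amounts to
evaluating $h$ at a point of $U$, so (\ref{eqn:bF}) holds, and
Thm.~\ref{thm:main} applies whenever this $b_F$ is $C^1$ and the other
hypotheses are met. In that case $b_F(\bm x(0))\ge0$ may be stronger than
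initial feasibility.
\end{remark}

The second alternative in (\ref{eqn:rule}) lets us specify the controller
without knowing in advance that the QP can be solved: apply a solution of the
augmented QP if there is one, and apply $\ub$ otherwise. Under the hypotheses
of Thm.~\ref{thm:main}, no trajectory of this rule ever meets an infeasible
QP. The same alternative shows that a feasible trajectory has a feasible
continuation.

\begin{corollary}\label{cor:cont}
In the setting of Thm.~\ref{thm:main}, suppose that no component of $a$
changes sign on $X$. If the constant control $\ub$ is applied from any time
$\tau\in[0,T]$ onward, then it lies in $K\cap U_s\cap U$ for as long as the
solution exists and stays in $X$.
\end{corollary}

\textbf{Proof:} The field $f+g\ub$ is locally Lipschitz, so it has a local
solution from $\bm x(\tau)$. While in $X$, the concatenated trajectory
satisfies (\ref{eqn:rule}), and Thm.~\ref{thm:main} applies to it.
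\hfill$\blacksquare$

\textbf{Example revisited.} Following \cite{XBC}, we drop the nonnegative term
$F_r/M$ from $h(\bm x,\bar u)$ and obtain the feasibility margin
\[
b_F=(p_1+p_2)w+p_1p_2d+c_dg_0 .
\]
Let $\lambda=p_1+p_2$, $\alpha_f(y)=\lambda y$ and $\gamma=p_1p_2/\lambda$. By
(\ref{eqn:acc}) and (\ref{eqn:acch}),
\[
\dot b_F+\lambda b_F=\lambda(h+\varphi),\qquad \varphi:=\gamma w+c_dg_0 .
\]
Moreover, $L_f\varphi=\gamma F_r/M\ge0$ and $L_g\varphi=-\gamma/M=\gamma a$.
So Thm.~\ref{thm:main} applies from every initial state with $b_F\ge0$ and
$\varphi\ge0$. The latter inequality is the speed limit found in \cite{XBC},
\[
v\le v_p+\frac{c_dg_0(p_1+p_2)}{p_1p_2}.
\]

\section{CASE STUDIES}
\label{sec:case}

Three exact computations show that the standing assumptions belong to the
theorem and are not a cost of our proof. In (\ref{eqn:acc}), take $M=1$,
$F_r\equiv0$, $U=[-1,1]$, $p_1=p_2=\frac12$ and $\alpha_u(y)=y$. Then
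$\lambda=1$ and
\[
\begin{aligned}
K&=\{u\le w+d/4\},&\quad b_F&=1+w+d/4,\\
U_s&=\{u\le 4+w\},&\quad\varphi&=1+w/4 .
\end{aligned}
\]
Condition (\ref{eqn:cond}) holds, and (\ref{eqn:qp}) is feasible exactly when
$b_F\ge0$.

\textbf{Case 1} (Initial feasibility): At $(d,w)=(8,-4)$, the functions $b$,
$\psi_1=w+d/2$ and $\varphi$ are all nonnegative, but $b_F=-1$. Initial
feasibility therefore does not follow from the other hypotheses.

\textbf{Case 2} (HOCBF constraint): Start at $(d,w)=(4,-1)$, where $b_F=1$ and
$\varphi=3/4$. The control $u\equiv0$ stays in $U_s\cap U$, yet $b_F=1-t/4$ is
negative for $t>4$. Membership in $U_s\cap U$ alone is not enough.

\textbf{Case 3} (Continuous time): At $(d,w)=(4,0)$, we have $b_F=2$ and
$\varphi=1$, and $u=1$ lies in $K\cap U_s\cap U$. Holding this control for two
time units leads to $(d,w)=(2,-2)$, where $b_F=-1/2$. The conclusion can thus
fail if the constraints are imposed only at sampling instants. The theorems of
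\cite{XBC} impose them for all $t\ge0$.

\section{CONCLUSION \& FUTURE WORK}
\label{sec:conclusion}

The continuous-time feasibility theorem of Xiao, Belta and Cassandras follows,
for every relative degree, from the pointwise bounds (\ref{eqn:witness}) and
the estimate (\ref{eqn:key}). The proof exhibits a feasible control and needs
no Lipschitz continuity of the controller. Like \cite{XBC}, it takes a
suitable candidate function as given. A natural next step is to add an error
term to (\ref{eqn:key}) and determine how much the constraints must be
tightened when the control is held between samples.

\end{document}
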